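# A Short Proof of Asymptotic Equivalence for Forecast Comparison Tests in Factor-Augmented Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Morico and Stauskas (2025): four tests of equal predictive accuracy and encompassing are asymptotically unchanged when latent factors are replaced by cross-section averages. We compare each forecast with the true conditional mean, so no expansion of estimated coefficients is needed. One least squares inequality covers all three regressions, and one quadratic identity covers all four statistics. The proof allows redundant averages, local alternatives, every persistence level $\tau\in[0,1)$ and arbitrary relative growth of $N$ and $T$. It yields an error rate that does not deteriorate with persistence. We also state two non-degeneracy conditions that the original proof uses implicitly, and show by example that the one on the redundant averages cannot be dropped.

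**JEL Classification:** C12; C38; C53.

**Keywords:** Forecast evaluation; nested models; cross-section averages; recursive least squares.

## 1 Introduction

Macroeconomic forecasters often summarise a large panel by a few estimated factors and add them to a small benchmark regression (see e.g. Stock and Watson, 2002). Whether this helps is a question about nested models, for which the classical out-of-sample tests have non-standard limits (Clark and McCracken, 2001). Gonçalves et al. (2017) carried those tests over to principal components, and Stauskas and Westerlund (2022) to the cross-section averages (CAs) of Pesaran (2006). Pitarakis (2023, 2025) introduced statistics with normal limits, which Margaritella and Stauskas (2024) studied under principal components.

This article concerns the corresponding result for CAs, Theorem 1 of Morico and Stauskas (2025, henceforth MS). It says that the statistics computed from the CAs and from the true factors differ by $o_p(1)$, even with persistent predictors and more averages than factors.

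The only proof we know of is that of MS, which builds on Stauskas and Westerlund (2022). It splits the difference between the feasible and infeasible coefficient estimators into six blocks, and bounds them by perturbing inverses of projected moment matrices. The result is substituted into six sums. Because the coefficients converge at different rates, several of these sums require a further expansion and an exact cancellation of its leading term.

We work with forecasts instead. Call the difference between a forecast error and the true innovation the *excess error*. The proof rests on three observations: 1) the Euclidean length of the excess errors of a recursive regression is at most of the order of one plus the length of the omitted signal; 2) each test numerator is a quadratic form with bounded weights; 3) the studentising factor is a seminorm of the squared forecast errors. By the last two, excess errors of length $o_p(T^{1/4})$ in the larger model are harmless. By the first, the CAs meet this bound.

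The ingredients have precedents. Cumulated squared excess errors of least squares predictors were studied by Lai and Wei (1982) and Wei (1987), and our martingale bound is the stopping argument of Lenglart (1977). The rotation of the averages comes from Karabiyik et al. (2017) and is also used by MS. Pitarakis (2025) compares squared forecast errors with squared innovations when the predictors are observed. That orthogonality makes estimation error negligible goes back, in forecast evaluation, to West (1996), and the fourth-root threshold is familiar from Chernozhukov et al. (2018). Escanciano and Parra (2024) apply this principle under a fixed estimation window, and Quaini (2026) under repeated refitting, both with stationary data. Our contribution is to show that an elementary form of it replaces the expansions of MS.

Section 2 gives the model, statistics and assumptions, including the two conditions that MS use without listing. Section 3 states two lemmas and derives the theorem, and Section 4 concludes. The remaining proofs are in the Appendix. No result of MS is used.

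We write $\|\cdot\|$ for the Frobenius norm, $\lambda_{\min}$ for the smallest eigenvalue, and a bar for an average over $i=1,\dots,N$. The length of a sequence $h=(h_t)$ is
$$\|h\|_T=\Big(\sum_{t=1}^{T-1}\|h_t\|^2\Big)^{1/2},$$
where sequences defined only out of sample are set to zero at earlier dates. Limits are taken along any sequence with $N,T\to\infty$. A statement $1/X=O_p(1)$ includes $\mathbb P(X=0)\to0$.

## 2 Econometric Setup

The target variable and the panel satisfy
$$y_{t+1}=\theta'w_t+\alpha'f_t+u_{t+1}=\delta'z_t+u_{t+1},\qquad x_{i,t}=\Lambda_i'f_t+e_{i,t}.$$
Here $w_t\in\mathbb R^q$ and $x_{i,t}\in\mathbb R^m$ are observed, $f_t\in\mathbb R^r$ is latent, and $z_t=(w_t',f_t')'$. The dimensions are fixed, with $m\ge r$. The factors are estimated by
$$\widehat f_t=\overline x_t=\overline\Lambda'f_t+\overline e_t .$$

Let $k_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$, and let $n=T-k_0$. For a vector of regressors $p_t$, the recursive least squares forecast errors are
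$$y_{t+1}-p_t'S_t^{-1}\sum_{s<t}p_sy_{s+1},\qquad S_t=\sum_{s<t}p_sp_s',\qquad t=k_0,\dots,T-1. \tag{2.1}$$
If $S_t$ is singular we use its Moore–Penrose inverse; this event will have vanishing probability. The choices $p_t=w_t$, $p_t=z_t$ and $p_t=(w_t',\widehat f_t')'$ give the benchmark errors $\widetilde u_{1,t+1}$, the infeasible errors $\widetilde u_{2,t+1}$ and the feasible errors $\widehat u_{2,t+1}$. When $S_t$ is invertible, (2.1) is unchanged if all the $p_s$ are multiplied by the same invertible matrix.

### 2.1 Test Statistics in Nested Regressions

Let $v=(v_{t+1})$ stand for the errors of the larger model. Fix $\mu_0\in(0,1)\setminus\{1/2\}$, $\nu_0\in(0,1)$ and distinct $\lambda_1^0,\lambda_2^0\in(0,1]$. Put $m_0=\lfloor n\mu_0\rfloor$, $l_j^0=\lfloor n\lambda_j^0\rfloor$ and
$$D(v;l_1,l_2)=\frac{\sqrt n}{l_1}\sum_{t=k_0}^{k_0+l_1-1}\widetilde u_{1,t+1}^2-\frac{\sqrt n}{l_2}\sum_{t=k_0}^{k_0+l_2-1}v_{t+1}^2 .$$
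The four numerators are
$$
\begin{aligned}
Q_1(v)&=\frac1{\sqrt n}\sum_{t=k_0}^{T-1}\widetilde u_{1,t+1}^2-\frac{\sqrt n}{2m_0}\sum_{t=k_0}^{k_0+m_0-1}\widetilde u_{1,t+1}v_{t+1}-\frac{\sqrt n}{2(n-m_0)}\sum_{t=k_0+m_0}^{T-1}\widetilde u_{1,t+1}v_{t+1},\\
Q_2(v)&=D(v;l_1^0,l_2^0),\\
Q_3(v)&=\frac1{n(1-\nu_0)}\sum_{l=\lfloor n\nu_0\rfloor+1}^nD(v;l,l_2^0),\\
Q_4(v)&=\frac1{n(1-\nu_0)}\sum_{l=\lfloor n\nu_0\rfloor+1}^nD(v;l_1^0,l).
\end{aligned}
$$
As in Pitarakis (2025) and in the decompositions of MS, averaging precedes studentisation. Define $\phi(v)\ge0$ by
$$\phi(v)^2=\frac1n\sum_{t=k_0}^{T-1}\Big(v_{t+1}^2-\frac1n\sum_{s=k_0}^{T-1}v_{s+1}^2\Big)^2 .$$
The infeasible and feasible statistics are
$$s_{f,j}=\frac{Q_j(\widetilde u_2)}{\gamma_j\,\phi(\widetilde u_2)},\qquad s_{\widehat f,j}=\frac{Q_j(\widehat u_2)}{\gamma_j\,\phi(\widehat u_2)},\qquad j=1,\dots,4,$$
where the known constants $\gamma_j>0$ depend only on the tuning parameters.

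All we need about the numerators is that each has the form
$$Q(v)=\frac1{\sqrt n}\sum_{t=k_0}^{T-1}\big(A_t\widetilde u_{1,t+1}^2+B_t\widetilde u_{1,t+1}v_{t+1}+C_tv_{t+1}^2\big),\qquad\sum_{t=k_0}^{T-1}(A_t+B_t+C_t)=0, \tag{2.2}$$
with non-random, uniformly bounded weights. For $Q_1$ the three sets of weights sum to $n$, $-n$ and $0$. For $D(v;l_1,l_2)$ they sum to $n$, $0$ and $-n$, and are bounded by $n/\min(l_1,l_2)$. This covers $Q_2$, and averaging covers $Q_3$ and $Q_4$.

### 2.2 Assumptions

We follow the numbering of MS. Fix $\tau\in[0,1)$. Moment and mixing bounds are understood to be uniform in $t$, $N$ and $T$.

**Assumption 1.** Let $\mathcal F_t$ be generated by all $z_s$, $x_{i,s}$ and $y_s$ with $s\le t$. Then $\mathbb E(u_{t+1}|\mathcal F_t)=0$, $\mathbb E(u_{t+1}^2|\mathcal F_t)=\sigma^2$, and $\mathbb E(u_{t+1}^4)$ is bounded.

**Assumption 2.**

(a) As in Magdalinos and Phillips (2009), $z_t=(I+T^{-\tau}\mathbf C)z_{t-1}+u_{z,t}$, with $\mathbf C$ negative diagonal and $u_{z,t}$ a centred linear process.

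(b) For $\tau=0$, $z_t$ is stationary with mean zero and absolutely summable autocovariances.

(c) Uniformly in $\kappa\in(0,1)$, $T^{-1-\tau}\sum_{s\le\kappa T}z_sz_s'\to_p\psi(\kappa)\Sigma_{ZZ}$, with $\Sigma_{ZZ}$ positive definite. We allow both $\psi(\kappa)=\kappa^{1+\tau}$, as in MS, and $\psi(\kappa)=\kappa$, as in their first version.

**Assumption 3.** The $e_{i,t}$ have mean zero, and:

(a) For $\tau>0$, $\mathbb E(e_{i,t}e_{j,s}')=0$ whenever $t\ne s$. For $\tau=0$, the sequence $N\overline e_t\overline e_t'$ is strongly mixing with bounded fourth moments.

(b) Uniformly in $\eta\in(0,1)$, $T^{-1}\sum_{s\le\eta T}\mathbb E(N\overline e_s\overline e_s')\to\eta\Sigma_{ee}$, with $\Sigma_{ee}$ positive definite.

**Assumption 4.** The array $\{e_{i,t}\}$ is independent of the process $\{z_t,u_t\}$.

**Assumption 5.** The loadings are non-random and $\overline\Lambda=[\overline\Lambda_r,\overline\Lambda_{-r}]$ converges. The $r\times r$ block $\overline\Lambda_r$ and its limit are invertible.

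**Assumption 6.** $\alpha=T^{-1/4-\tau/2}\alpha^0$ for a fixed vector $\alpha^0$. The null hypothesis is $\alpha^0=0$.

MS impose some further conditions that we do not need. They require positive definite covariances and finite fourth moments for the individual idiosyncratic errors, and more structure on these errors when $\tau=0$. They also require the partial sums of $T^{-(1+\tau)/2}z_su_{s+1}$ and $T^{-(1+\tau)/2}z_s\overline e_s'$ to be uniformly $O_p(1)$.

By Assumption 5, the rotation matrix
$$\overline H=[\overline H_r,\overline H_{-r}]=\begin{bmatrix}\overline\Lambda_r^{-1}&-\overline\Lambda_r^{-1}\overline\Lambda_{-r}\\0&I_{m-r}\end{bmatrix}$$
is bounded and invertible. Since $\overline\Lambda\,\overline H=[I_r,0]$,
$$\overline H_r'\widehat f_t=f_t+\overline H_r'\overline e_t,\qquad \overline H_{-r}'\widehat f_t=\overline H_{-r}'\overline e_t. \tag{2.3}$$
The second block holds the redundant averages and is absent if $m=r$. Its normalised in-sample moment matrix is
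$$V=\frac NT\sum_{s<k_0}\overline H_{-r}'\overline e_s\overline e_s'\overline H_{-r}.$$

The argument of MS takes for granted that two denominators do not degenerate. We state this explicitly.

**Standing conditions.**

(S1) $1/\phi(\widetilde u_2)=O_p(1)$.

(S2) If $m>r$ and $\tau>0$, then $1/\lambda_{\min}(V)=O_p(1)$.

Condition (S1) concerns only the infeasible test. It is weaker than the premise, which MS inherit from Pitarakis (2025), that the variance estimator has a positive limit. They need it to conclude that the ratio of the two variance estimators tends to one.

Condition (S2) enters the proof of Lemma 1 of MS, where the inverse of the normalised moment matrix of the rotated averages is taken to be $O_p(1)$. It holds whenever the sample moments in Assumption 3(b) converge along with their expectations, which is how the first version of MS stated that assumption. For $\tau=0$ we prove the bound in Lemma A.3. For $\tau>0$, Section 5.4 shows that the theorem is false if (S2) is omitted.

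## 3 Main Results: CA-Based Statistics

Define the excess errors $a_t$, $\widetilde b_t$ and $\widehat b_t$ by
$$\widetilde u_{1,t+1}=u_{t+1}+a_t,\qquad\widetilde u_{2,t+1}=u_{t+1}+\widetilde b_t,\qquad\widehat u_{2,t+1}=u_{t+1}+\widehat b_t .$$
Each equals $\delta'z_t$ minus a forecast made at date $t$, so each is $\mathcal F_t$-measurable. The first lemma bounds their lengths.

**Lemma 1.** *Under Assumptions 1–6 and (S2),*
$$\|a\|_T=O_p(T^{1/4}),\qquad\|\widetilde b\|_T=O_p(1),\qquad\|\widehat b\|_T=O_p\big(1+N^{-1/2}T^{1/4-\tau/2}\big).$$
*If $\alpha^0=0$, all three are $O_p(1)$. Only the bound on $\widehat b$ uses (S2).*

The second lemma shows how such lengths affect the statistics. It involves neither the factor model nor least squares. We write $u+b$ for the sequence $(u_{t+1}+b_t)$.

**Lemma 2.** *Let Assumption 1 hold and let $Q$ have the form (2.2). Let $b_t$ be $\mathcal F_t$-measurable. Suppose that $\|a\|_T=O_p(c_a)$ and $\|b\|_T=O_p(c_b)$ for non-random sequences $1\le c_b\le c_a$. Then*

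(a) $Q(u+b)-Q(u)=O_p(c_ac_b/\sqrt T)$;

(b) $\phi(u+b)-\phi(u)=O_p(c_b^2/\sqrt T)$;

(c) $Q(u)=O_p(1+c_a^2/\sqrt T)$.

Together they give the theorem of MS, with a rate.

**Theorem 1.** *Under Assumptions 1–6 and the standing conditions, as $N,T\to\infty$,*
$$s_{\widehat f,j}-s_{f,j}=O_p\big(T^{-1/4}+N^{-1/2}T^{-\tau/2}\big)=o_p(1),\qquad j=1,\dots,4.$$
*If $\alpha^0=0$, the difference is $O_p(T^{-1/2})$.*

**Proof.** Take $c_a=T^{1/4}$ and $c_b=\max\{1,N^{-1/2}T^{1/4-\tau/2}\}$, or $c_a=c_b=1$ if $\alpha^0=0$. Then $\rho=c_ac_b/\sqrt T$ has the order claimed and tends to zero. By Lemma 1, we may apply Lemma 2 to both $b=\widetilde b$ and $b=\widehat b$. Hence
$$Q_j(\widehat u_2)-Q_j(\widetilde u_2)=O_p(\rho),\qquad\phi(\widehat u_2)-\phi(\widetilde u_2)=O_p(\rho),\qquad Q_j(\widetilde u_2)=O_p(1).$$
With (S1), these give $s_{f,j}=O_p(1)$ and $1/\phi(\widehat u_2)=O_p(1)$. Therefore
$$s_{\widehat f,j}-s_{f,j}=\frac{Q_j(\widehat u_2)-Q_j(\widetilde u_2)}{\gamma_j\,\phi(\widehat u_2)}+s_{f,j}\,\frac{\phi(\widetilde u_2)-\phi(\widehat u_2)}{\phi(\widehat u_2)}=O_p(\rho).\qquad\blacksquare$$

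The proof explains why redundant averages are harmless. A forecast does not depend on the scale of its regressors, so it does not matter that these averages are small while the other predictors are persistent. Finitely many irrelevant regressors contribute $O_p(1)$ to the length of the excess errors, and the tests tolerate $o_p(T^{1/4})$.

The rate also improves on the bounds of MS. Those contain a term of order $T^{(\tau-1)/2}$, which decays slowly when $\tau$ is near one. Moreover, the last bound in their treatment of the variance estimator contains $O_p(T^{2\tau-1})$, which is negligible only for $\tau<1/2$. Lemma 2(b) covers the whole stated range of $\tau$.

The power-enhanced statistics in Proposition 2 of MS need no separate argument.

**Proposition 1.** *Theorem 1 remains true if $n^{-1/2}\sum_{t=k_0}^{T-1}K_t(\widetilde u_{1,t+1}-v_{t+1})^2$ is added to $Q_j(v)$, for any non-random, uniformly bounded $K_t$.*

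**Proof.** The weights change by $(K_t,-2K_t,K_t)$, which preserves (2.2). $\blacksquare$

**Remark 1 (Persistence).** For $\tau>0$, Assumption 2 is used only through the two bounds in (A.1) below, and $\tau<1$ is never used. Theorem 1 therefore also holds with $\tau=1$ for unit root and local-to-unity predictors that satisfy (A.1).

## 4 Conclusion

The equivalence of the CA-based and infeasible tests follows from a bound on the distance between each sequence of forecasts and the conditional mean. This removes the comparison of coefficient estimators, the expansions of inverse and projection matrices, and the separate treatment of each statistic. It also gives a sharper rate. The extensions that MS discuss after their theorem, to breaks in the loadings and to longer horizons, are separate statements and are not treated here.

## 5 Appendix

### 5.1 Auxiliary Results

**Lemma A.1.** *Let Assumption 1 hold. Let $h_t$ be $\mathcal F_t$-measurable vectors with $\|h\|_T=O_p(c)$ for a non-random sequence $c>0$. Then*
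$$\max_{k<T}\Big\|\sum_{t\le k}h_tu_{t+1}\Big\|=O_p(c),\qquad\|(h_tu_{t+1})\|_T=O_p(c).$$

**Proof.** Fix $K>0$ and set $h_t^*=h_t\,\mathbb I\{\sum_{s\le t}\|h_s\|^2\le K^2c^2\}$. This is $\mathcal F_t$-measurable, $\|h^*\|_T\le Kc$, and $h^*=h$ unless $\|h\|_T>Kc$. The $h_t^*u_{t+1}$ are martingale differences, so
$$\mathbb E\Big\|\sum_{t<T}h_t^*u_{t+1}\Big\|^2=\mathbb E\sum_{t<T}\|h_t^*u_{t+1}\|^2\le\sigma^2K^2c^2 .$$
By Kolmogorov's maximal inequality for martingales and by Markov's inequality, each quantity in the lemma exceeds $K^2c$ with probability at most $\sigma^2/K^2+\mathbb P(\|h\|_T>Kc)$. Now take $K$ large. $\blacksquare$

**Lemma A.2.** *Let Assumption 1 hold and suppose that $y_{t+1}=\beta'p_t+g_t+u_{t+1}$ with $\mathcal F_t$-measurable $p_t$. Suppose also that $\|p\|_T=O_p(1)$ and $1/\lambda_{\min}(S_{k_0})=O_p(1)$. Then the errors (2.1) equal $u_{t+1}+d_t$, where*
$$\|d\|_T=O_p(1)\,(1+\|g\|_T).$$

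**Proof.** We may assume $\lambda_{\min}(S_{k_0})>0$. For $t\ge k_0$ we have $\lambda_{\min}(S_t)\ge\lambda_{\min}(S_{k_0})$, and substitution in (2.1) gives
$$d_t=g_t-p_t'S_t^{-1}\sum_{s<t}p_s(g_s+u_{s+1}).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|d\|_T\le\|g\|_T+\frac{\|p\|_T}{\lambda_{\min}(S_{k_0})}\Big(\|p\|_T\|g\|_T+\max_{k<T}\Big\|\sum_{s\le k}p_su_{s+1}\Big\|\Big).$$
The maximum is $O_p(1)$ by Lemma A.1. $\blacksquare$

### 5.2 Using the Rotation Matrix

Put $\zeta_t=T^{-(1+\tau)/2}z_t$ and $\varepsilon_t=(N/T)^{1/2}\overline e_t$. Assumption 2(c) gives
$$\|\zeta\|_T=O_p(1),\qquad1\Big/\lambda_{\min}\Big(\sum_{s<k_0}\zeta_s\zeta_s'\Big)=O_p(1). \tag{A.1}$$
Assumption 3(b) says that $\sum_{s\le k}\mathbb E(\varepsilon_s\varepsilon_s')=(k/T)\Sigma_{ee}+o(1)$ uniformly in $k<T$. Taking $k=T-1$, and then taking differences in $k$, gives
$$\|\varepsilon\|_T=O_p(1),\qquad\Delta:=\max_{s<T}\mathbb E\|\varepsilon_s\|^2\to0. \tag{A.2}$$
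By (2.3), the following vector is an invertible linear transformation of $(w_t',\widehat f_t')'$:
$$p_t=\begin{bmatrix}T^{-(1+\tau)/2}w_t\\T^{-(1+\tau)/2}\overline H_r'\widehat f_t\\(N/T)^{1/2}\overline H_{-r}'\widehat f_t\end{bmatrix}=\begin{bmatrix}\zeta_t\\\overline H_{-r}'\varepsilon_t\end{bmatrix}+\frac1{\sqrt{NT^\tau}}\begin{bmatrix}0\\\overline H_r'\varepsilon_t\\0\end{bmatrix}. \tag{A.3}$$

**Lemma A.3.** *Under Assumptions 2–5 and (S2), the regressors (A.3) satisfy $\|p\|_T=O_p(1)$ and $1/\lambda_{\min}(S_{k_0})=O_p(1)$.*

**Proof.** By (A.1) and (A.2), the two terms on the right of (A.3) have lengths $O_p(1)$ and $o_p(1)$. This proves the first claim. By Cauchy–Schwarz, it also shows that the second term changes $S_{k_0}$ by $o_p(1)$.

Next consider the cross moment $M=\sum_{s<k_0}\zeta_s\varepsilon_s'$, for which
$$\|M\|^2=\sum_{s,t<k_0}(\zeta_s'\zeta_t)(\varepsilon_s'\varepsilon_t).$$
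If $\tau>0$, Assumptions 3(a) and 4 give $\mathbb E(\|M\|^2\mid\zeta)\le\Delta\|\zeta\|_T^2=o_p(1)$. If $\tau=0$, Assumptions 2(b) and 4 give $\mathbb E\|M\|^2\le\Delta\,T^{-1}\sum_{s,t<T}|\mathbb E(z_s'z_t)|=O(\Delta)$. In both cases $M=o_p(1)$, so
$$S_{k_0}=\operatorname{diag}\Big(\sum_{s<k_0}\zeta_s\zeta_s',\;V\Big)+o_p(1).$$
The second claim now follows from (A.1) if $m=r$, and from (A.1) and (S2) if $m>r$ and $\tau>0$.

It remains to bound $\lambda_{\min}(V)$ when $\tau=0$. We use Davydov's inequality (Hall and Heyde, 1980, Corollary A.2): if $X$ and $Y$ have strong mixing coefficient $\chi$, then $|\mathrm{Cov}(X,Y)|\le8\chi^{1/2}(\mathbb EX^4\,\mathbb EY^4)^{1/4}$. Let $\chi_h\to0$ be the mixing coefficients in Assumption 3(a). Each entry of $\sum_{s<k_0}\varepsilon_s\varepsilon_s'$ then has variance $O(T^{-1}\sum_{h=0}^T\chi_h^{1/2})=o(1)$, so this matrix tends in probability to $\pi_0\Sigma_{ee}$. Since $\|\overline H_{-r}x\|\ge\|x\|$ for all $x$, we get $\lambda_{\min}(V)\ge\pi_0\lambda_{\min}(\Sigma_{ee})+o_p(1)$. $\blacksquare$

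### 5.3 Proofs of the Main Results

#### 5.3.1 Proof of Lemma 1

Since (2.1) is invariant to invertible transformations of the regressors, we may apply Lemma A.2 with the following choices.

| Excess error | Regressors $p_t$ | Omitted signal $g_t$ |
|---|---|---|
| $a_t$ | $T^{-(1+\tau)/2}w_t$ | $\alpha'f_t$ |
| $\widetilde b_t$ | $\zeta_t$ | $0$ |
| $\widehat b_t$ | (A.3) | $-\alpha'\overline H_r'\overline e_t$ |

The last row uses $\alpha'f_t=\alpha'\overline H_r'\widehat f_t-\alpha'\overline H_r'\overline e_t$, from (2.3). The conditions on $p_t$ hold by (A.1) in the first two rows and by Lemma A.3 in the third. By Assumption 6,
$$\|(\alpha'f_t)\|_T\le T^{1/4}\|\alpha^0\|\,\|\zeta\|_T,\qquad\|(\alpha'\overline H_r'\overline e_t)\|_T\le N^{-1/2}T^{1/4-\tau/2}\|\alpha^0\|\,\|\overline H_r\|\,\|\varepsilon\|_T .$$
All the claims now follow from (A.1) and (A.2). $\blacksquare$

#### 5.3.2 Proof of Lemma 2

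Sums run over $t=k_0,\dots,T-1$. Recall that the weights are bounded and that $n/T\to1-\pi_0>0$.

(a) Inserting $\widetilde u_{1,t+1}=u_{t+1}+a_t$ in (2.2) gives
$$\sqrt n\,\{Q(u+b)-Q(u)\}=\sum(B_t+2C_t)b_tu_{t+1}+\sum B_ta_tb_t+\sum C_tb_t^2 .$$
The first sum is $O_p(c_b)$ by Lemma A.1, the second is $O_p(c_ac_b)$ by Cauchy–Schwarz, and the third is $O_p(c_b^2)$. Each is $O_p(c_ac_b)$.

(b) The quantity $\sqrt n\,\phi(v)$ is the Euclidean norm of the vector $(v_{t+1}^2)$ after centring, and centring is an orthogonal projection. Hence
$$\sqrt n\,|\phi(u+b)-\phi(u)|\le\|(2b_tu_{t+1}+b_t^2)\|_T\le2\|(b_tu_{t+1})\|_T+\|b\|_T^2 .$$
By Lemma A.1, the right side is $O_p(c_b^2)$.

(c) The weights in (2.2) sum to zero, so
$$\sqrt n\,Q(u)=\sum(A_t+B_t+C_t)(u_{t+1}^2-\sigma^2)+\sum(2A_t+B_t)a_tu_{t+1}+\sum A_ta_t^2 . \tag{A.4}$$
By Assumption 1, the first sum is a martingale with variance $O(n)$. The second is $O_p(c_a)$ by Lemma A.1, and the third is $O_p(c_a^2)$. $\blacksquare$

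This completes the proof of Theorem 1.

### 5.4 Additional Results: Condition (S2) Cannot Be Dropped

The example below is not needed for the proof. It satisfies the numbered assumptions of MS and (S1), yet $s_{\widehat f,1}-s_{f,1}$ does not tend to zero in probability.

*Design.* Let $\tau\in(0,1)$, $q=r=1$, $m=2$, $\theta=\alpha=0$, $\Lambda_i=(1,0)$ and $N=T-1$. Let $z_t$ be any process satisfying Assumption 2. Take the $u_t$ and the first coordinates of the $e_{i,t}$ to be i.i.d. $\mathcal N(0,1)$. Let $G$ be an event of probability $1/2$, and let $R_t$ be i.i.d. symmetric signs. Outside $G$, the second coordinates of the $e_{i,t}$ are further i.i.d. $\mathcal N(0,1)$ variables. All these ingredients are mutually independent. On $G$, the second coordinate of $e_{i,t}$ is $(c_{i,t}-c_{i-1,t})R_t$, where
$$c_{0,t}=0,\qquad c_{i,t}=1\ \ (1\le i\le t),\qquad c_{i,t}=2^{-i}\ \ (i>t).$$

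*Assumptions.* The $e_{i,t}$ are centred and uncorrelated over time, with positive definite covariances and bounded fourth moments. Also,
$$\mathbb E(N\overline e_t\overline e_t')=\operatorname{diag}\big(1,\ \tfrac12+c_{N,t}^2/(2N)\big),$$
which gives Assumption 3(b). The two partial sum conditions of MS follow from Kolmogorov's inequality, conditionally on $z$ and on the indicator of $G$. The other assumptions hold by construction.

*The infeasible statistic.* Lemma 1 gives $\|a\|_T+\|\widetilde b\|_T=O_p(1)$ without (S2). By Lemma 2(b), $\phi(\widetilde u_2)^2\to_p2$, so (S1) holds. By Lemma 2(a), (A.4) and the central limit theorem, $s_{f,1}$ has a normal limit, which is non-degenerate because $\mu_0\ne1/2$. This remains true conditionally on $G$, since $s_{f,1}$ is independent of $G$.

*The feasible statistic.* Condition on $G$. After rescaling, the third feasible regressor is $R_t$ for $t\le T-2$ and $2^NR_{T-1}$ for $t=T-1$. Up to date $T-2$ it is proportional to the regressor obtained with $c_{i,t}=\sqrt i$, a design that satisfies Assumptions 1–6 and (S2). Lemmas A.3 and 1 applied to that design show that the moment matrices are invertible with probability tending to one, and that $\widehat u_{2,k_0+1}=O_p(1)$.

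Given the regressors, the last error $\widehat u_{2,T}$ is centred normal with variance
$$1+p_{T-1}'S_{T-1}^{-1}p_{T-1}\ge\frac{4^N}{T-2}.$$
Here we used $p_3^2\le S_{33}\,p'S^{-1}p$, which is Cauchy–Schwarz. Thus $L=\max_t|\widehat u_{2,t+1}|$ satisfies $L/n\to_p\infty$. Keeping only two terms in the definition of $\phi$, and using $\sum\widetilde u_{1,t+1}^2=O_p(n)$, we obtain
$$\phi(\widehat u_2)\ge\frac{L^2-\widehat u_{2,k_0+1}^2}{\sqrt{2n}},\qquad|Q_1(\widehat u_2)|\le O_p(\sqrt n)\,(1+L).$$
So, conditionally on $G$, $|s_{\widehat f,1}|\le O_p(1)\,n/L=o_p(1)$, while $s_{f,1}$ has a non-degenerate limit. The equivalence therefore fails. $\blacksquare$

## References

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Clark, T. E. and McCracken, M. W. (2001). Tests of equal forecast accuracy and encompassing for nested models. *Journal of Econometrics*, 105:85–110.

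Escanciano, J. C. and Parra, R. (2024). Extending the scope of inference about predictive ability to machine learning methods. arXiv:2402.12838.

Gonçalves, S., McCracken, M. W., and Perron, B. (2017). Tests of equal accuracy for nested models with estimated factors. *Journal of Econometrics*, 198:231–252.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Karabiyik, H., Reese, S., and Westerlund, J. (2017). On the role of the rank condition in CCE estimation of factor-augmented panel regressions. *Journal of Econometrics*, 197:60–64.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166.

Lenglart, E. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 13:171–179.

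Magdalinos, T. and Phillips, P. C. B. (2009). Limit theory for cointegrated systems with moderately integrated and moderately explosive regressors. *Econometric Theory*, 25:482–526.

Margaritella, L. and Stauskas, O. (2024). New tests of equal forecast accuracy for factor-augmented regressions with weaker loadings. arXiv:2409.20415.

Morico, A. and Stauskas, O. (2025). Robust tests for factor-augmented regressions with an application to the novel EA-MD-QD dataset. arXiv:2504.08455. References are to the revised text, which allows $\tau\in[0,1)$; the first version is dated April 14, 2025.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 74:967–1012.

Pitarakis, J.-Y. (2023). Direct multi-step forecast based comparison of nested models via an encompassing test. arXiv:2312.16099.

Pitarakis, J.-Y. (2025). A novel approach to predictive accuracy testing in nested environments. *Econometric Theory*. arXiv:2008.08387.

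Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

Stauskas, O. and Westerlund, J. (2022). Tests of equal forecasting accuracy for nested models with estimated CCE factors. *Journal of Business & Economic Statistics*, 40:1745–1758.

Stock, J. H. and Watson, M. W. (2002). Macroeconomic forecasting using diffusion indexes. *Journal of Business & Economic Statistics*, 20:147–162.

Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Annals of Statistics*, 15:1667–1682.

West, K. D. (1996). Asymptotic inference about predictive ability. *Econometrica*, 64:1067–1084.
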